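# The Handicap Needed to Generate a Search Ellipse: A Sharp Interpolation Theorem for $P_*(\kappa)$-Matrices

Claude

*Autonomous unpublished manuscript*

A step of an arc-search interior point method for a linear complementarity problem uses the matrix only through two directions, which span the plane of the search ellipse. We ask which planes come from $P_*(\kappa)$-matrices. Suppose that a plane in $R^n\times R^n$ satisfies the $P_*(\kappa)$ inequality and contains no vector $(0,v)$ with $v\ne0$. We prove that it lies in the graph of a $P_*(\kappa')$-matrix with $1+\kappa'\le n^{O(1)}(1+\kappa)^2$, and that the exponent 2 cannot be lowered for any $n\ge4$. We also bound $\kappa'$ by a polynomial in $\kappa$ that does not depend on $n$. There is no such theorem for six directions: for $n=7$ and every $\kappa>0$, some six-dimensional subspace satisfies the same two hypotheses and lies in the graph of no sufficient matrix.

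***Keywords**: Linear complementarity problem, Arc search, Handicap, Sufficient matrix, Matrix interpolation.*

## 1. Introduction

The complexity of interior point methods for the linear complementarity problem (LCP) is usually expressed through the handicap $\kappa$ of the matrix. The classes $P_*(\kappa)$ are due to Kojima et al. [7], and Väliaho [14] showed that their union is the class of sufficient matrices. Recently, E.-Nagy and Végh [3] studied how far rescaling reduces the handicap. Ma et al. [8] obtained an iteration bound proportional to $\sqrt{1+\kappa}$ and proved that recognizing sufficient matrices is coNP-complete. Algorithms that do not know $\kappa$ can bound it from below by testing the defining inequality on their search directions, as in Illés et al. [4].

Arc-search methods, introduced by Yang [16, 17], move along an ellipse determined by two directions. Kheirfam and Chitsaz [6] used such ellipses in a corrector-predictor algorithm for $P_*(\kappa)$-LCP in the wide neighborhood of Ai and Zhang [1]. Their estimates apply the $P_*(\kappa)$ inequality to each direction separately, although it holds on the whole plane of the ellipse. This suggests the converse question. If the inequality holds on the plane of an ellipse, is the ellipse generated by a sufficient matrix, and how large must the handicap of that matrix be?

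For $\kappa=0$ nothing is lost, whatever the number of directions, by the extension theorems of Phillips [10] and Minty [9]. Johnson and Smith [5] solved the interpolation problem for P-matrices with one prescribed vector. Pinkus [11] considered several vectors and several matrix classes, P-matrices among them. We know of no earlier interpolation result that controls a positive handicap.

Here we show that for two directions the worst-case loss is quadratic. A plane of handicap $\kappa$ that lies in the graph of some matrix also lies in the graph of a matrix of handicap at most $n^{O(1)}(1+\kappa)^2$. Conversely, there are search ellipses with $n=4$, at a point of the central path, that force a handicap of order $\kappa^2$. So one arc-search step can certify the square of the handicap visible in its plane, and no more, up to a factor polynomial in $n$. That factor can be removed at the price of a larger absolute exponent of $1+\kappa$. With six directions, an arbitrarily small positive handicap may be compatible with no sufficient matrix.

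Section 2 formulates the problem and settles the degenerate planes. Section 3 puts the remaining planes in a normal form. Section 4 analyzes two constructions and derives the upper bounds. Section 5 contains the examples, and Section 6 concludes.

## 2. Preliminaries

The LCP asks for $x,s\ge0$ in $R^n$ with $s=Mx+q$ and $x^Ts=0$. We assume $n\ge2$. Products of vectors are componentwise, $e$ is the all-ones vector, and $w^\pm=\max\{\pm w,0\}$. For $z=(u,v)\in R^n\times R^n$, let

$$P(z)=\sum_i(u_iv_i)^+,\qquad N(z)=\sum_i(u_iv_i)^-.\tag{1}$$

For a subspace $V$, let $\sigma(V)$ be the least $\sigma\ge1$ such that $N\le\sigma P$ on $V$, or $\infty$ if there is none. The *handicap* of $V$ is $(\sigma(V)-1)/4$. We write $\sigma(M)$ when $V$ is the graph $\{(u,Mu)\}$. Thus $M$ is a $P_*(\kappa)$-matrix if and only if $\sigma(M)\le1+4\kappa$, and it is sufficient if and only if $\sigma(M)<\infty$ [14].

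At a strictly feasible point $(x,s)$, both steps of the algorithm in [6] solve

$$M\dot x=\dot s,\qquad M\ddot x=\ddot s,\tag{2}$$

$$s\dot x+x\dot s=b,\qquad s\ddot x+x\ddot s=-2\dot x\dot s.\tag{3}$$

Here $b=xs$ in the predictor step, and $b$ is another function of $xs$ in the corrector step. The next iterate is sought on the ellipse

$$(x,s)-\sin(\theta)(\dot x,\dot s)+(1-\cos(\theta))(\ddot x,\ddot s).\tag{4}$$

Only (2) involves $M$. It says that the graph of $M$ contains the span $V$ of the two directions. We then say that $M$ *interpolates* $V$.

We call $V$ *admissible* if it contains no $(0,v)$ with $v\ne0$. This is necessary for interpolation by any matrix. We call $V$ *strict* if $P(z)>0$ for all nonzero $z\in V$. A *completion* of $V$ is a strict subspace $W\supseteq V$ of dimension at least $n$. Since strict subspaces are admissible, a completion is the graph of a matrix, and this is a P-matrix [2, Theorem 3.3.4].

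Throughout, $C$ denotes absolute constants, and $f\lesssim g$ means $f\le n^kg$ for an absolute constant $k$.

The first lemma reduces the easy cases to the monotone case by a row scaling.

**Lemma 1.** Let $V$ be admissible with $\sigma=\sigma(V)<\infty$. If $V$ is a line, or a plane that is not strict, then it is interpolated by a matrix with $\sigma(M)=\sigma$.

**Proof.** A plane of finite handicap that is not strict contains a nonzero vector with $uv=0$. Take it as the first basis vector. The products on $V$ then have the form $c_2(\beta c_1+\gamma c_2)$ with $\beta,\gamma\in R^n$. For a line, the same holds with $\beta=0$.

For every real $t$ we have $\max_{d\in[1,\sigma]^n}d^T(\gamma+t\beta)\ge0$. By linear programming duality, some $d\in[1,\sigma]^n$ satisfies $d^T\beta=0$ and $d^T\gamma\ge0$. With $D=\operatorname{diag}(d)$, this gives $u^TDv\ge0$ on $V$.

Write the pairs $(u,Dv)$ as $(Xc,Sc)$, where $X$ has full column rank. Let $X^\dagger=(X^TX)^{-1}X^T$ and

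$$M'=SX^\dagger-(X^\dagger)^TS^T(I-XX^\dagger).$$

Then $M'X=S$. If $u=Xc+w$ with $X^Tw=0$, then $u^TM'u=c^TX^TSc\ge0$. Hence $M=D^{-1}M'$ interpolates $V$ and satisfies $\sum_id_iu_i(Mu)_i\ge0$ for all $u$. This implies $N\le\sigma P$ on its graph. □

## 3. A Normal Form for Strict Planes

Let $V$ be a strict plane and $\sigma=\sigma(V)$. After a basis is chosen, the coordinates become linear forms $u_i(c),v_i(c)$ in $c\in R^2$, and

$$Q(c):=u(c)v(c)=\alpha c_1^2+\beta c_1c_2+\gamma c_2^2,\qquad\alpha,\beta,\gamma\in R^n.\tag{5}$$

We write $\|c\|=\max\{|c_1|,|c_2|\}$ and put

$$B=\max\{1,\|\beta\|_1\},\qquad G(c)=\|c\|^2+B|c_1c_2|.$$

**Lemma 2.** The basis can be chosen so that $\|\alpha\|_1=\|\gamma\|_1=1$ and, for all $c$,

$$\|Q(c)\|_1\le2G(c),\qquad\|Q(c)^+\|_1\ge\frac{G(c)}{8\sigma}.\tag{6}$$

**Proof.** The set $\{z\in V:\|uv\|_1\le1\}$ is compact. Choose two of its vectors that span a parallelogram of largest area. Then $\|\alpha\|_1=\|\gamma\|_1=1$, and Cramer's rule gives $\|Q(c)\|_1\ge\|c\|^2$. The first inequality is now clear. Also $\|\beta\|_1|c_1c_2|\le\|Q(c)\|_1+2\|c\|^2$, so $G\le4\|Q\|_1\le8\sigma\|Q^+\|_1$. □

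We fix this basis. A *direction* is a point of the square $\|c\|=1$, with $c$ and $-c$ identified. The directions form a circle of length 4, on which dist denotes arc length. Its two *halves* are

$$\Sigma_1=\{(1,t):|t|\le1\},\qquad\Sigma_2=\{(t,1):|t|\le1\}.$$

For a direction $c$, put $t(c)=\min\{|c_1|,|c_2|\}$. Then $G(c)=1+Bt(c)$, which is $B$-Lipschitz.

For a linear form $f$, let $\|f\|$ be the maximum of $|f|$ on the square. Then $|f|$ is $\|f\|$-Lipschitz, and $|f(c)|$ is at least $\|f\|/4$ times the distance from $c$ to the zero of $f$.

For $r\ge1$, an index $i$ *$r$-covers* the direction $c$ if $Q_i(c)\ge G(c)/r$. By (6), every direction is $8n\sigma$-covered.

Exchanging $u_i$ and $v_i$ preserves all products, and so does replacing them by $\theta u_i$ and $v_i/\theta$ with $\theta\ne0$. These operations map completions to completions, so we use them freely.

An index is *light* if $|\beta_i|<100$. Then $Q_i$ is 102-Lipschitz on the circle. Since $\|u_i\|\|v_i\|\le2(|\alpha_i|+|\beta_i|+|\gamma_i|)$, we can scale each light pair so that

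$$\|u_i\|^2,\ \|v_i\|^2\le2(|\alpha_i|+|\beta_i|+|\gamma_i|)+1/n.\tag{7}$$

The other indices are *heavy*. They form two sets $\mathcal H_+$ and $\mathcal H_-$, according to the sign $\epsilon_i$ of $\beta_i$. For heavy $i$, the form $Q_i$ is a multiple of $(c_1+\phi c_2)(c_2+\psi c_1)$ with $|\phi|,|\psi|\le1.01/|\beta_i|$. Put

$$\xi_i(c)=\frac{1+\epsilon_i\psi}{1-\phi\psi}(c_1+\phi c_2),\qquad\zeta_i(c)=\frac{1+\epsilon_i\phi}{1-\phi\psi}(c_2+\psi c_1).$$

We arrange that $u_i=\sqrt{\mu_i}\,\xi_i$ and $v_i=\epsilon_i\sqrt{\mu_i}\,\zeta_i$, where $0.97\le\mu_i/|\beta_i|\le1.03$. Direct calculation gives

$$\xi_i(c)-\epsilon_i\zeta_i(c)=c_1-\epsilon_ic_2,\qquad|\xi_i(c)-c_1|,\ |\zeta_i(c)-c_2|\le0.03\|c\|.\tag{8}$$

The number $B$ is not bounded in terms of $\sigma$. When it is large, the heavy products nearly cancel, and a completion has to preserve that cancellation. This is why we need two constructions.

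## 4. Analysis of the Constructions

### 4.1. The Averaging Construction

In this construction, each heavy set acts on the other coordinates through two weighted averages. The next lemma shows that these averages control its products.

**Lemma 3.** For $i$ in a nonempty finite set, let $\mu_i>0$ and $d_i,d_i'\in[1,\rho]$. Let $\xi_i,\zeta_i$ be real numbers whose difference $h=\xi_i-\zeta_i$ does not depend on $i$. Put

$$T=\sum d_i\mu_i,\quad T'=\sum d_i'\mu_i,\quad Z=\frac1T\sum d_i\mu_i\zeta_i,\quad X=\frac1{T'}\sum d_i'\mu_i\xi_i,$$

$$P=\sum\mu_i(\xi_i\zeta_i)^+,\quad N=\sum\mu_i(\xi_i\zeta_i)^-,\quad E=(|X|+|Z|)\min\{T|Z|,T'|X|\}.$$

Then:

(i) $N\le\rho P+2\rho E$.

(ii) If $XZ>0$, then $E\le8\rho P$.

(iii) If $P=X=Z=0$, then all $\xi_i$ and $\zeta_i$ vanish.

**Proof.** For (i) and (iii), change all signs if necessary so that $h\ge0$. Both $h\zeta_i^+$ and $h\xi_i^-$ are at most $(\xi_i\zeta_i)^+$. Therefore

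$$h\sum\mu_i\zeta_i^-\le\rho P+hT|Z|,\qquad h\sum\mu_i\xi_i^+\le\rho P+hT'|X|.\tag{9}$$

Since $(\xi_i\zeta_i)^-\le h\min\{\xi_i^+,\zeta_i^-\}$, this proves (i) when $h\le2\rho(|X|+|Z|)$.

Let $\bar\mu=\sum\mu_i$. Adding the inequalities (9) and using $h\le\xi_i^++\zeta_i^-$, we get

$$\bar\mu h^2\le2\rho P+\rho\bar\mu h(|X|+|Z|).$$

If $h>2\rho(|X|+|Z|)$, it follows that $N\le\bar\mu h^2/4\le\rho P$, which completes (i). Under the hypothesis of (iii), the same inequality gives $h=0$, and then $0=P=\sum\mu_i\xi_i^2$.

For (ii), we may assume by symmetry that $X\ge Z>0$. If $h\ge X/2$, then $(\xi_i\zeta_i)^+\ge X\zeta_i/2$, so $\rho P\ge TXZ/2$. If $h\le X/2$, then $(\xi_i\zeta_i)^+\ge\frac X2(\xi_i-\frac X2)$, so $\rho P\ge T'X^2/4$. In both cases $E\le8\rho P$. □

**Lemma 4.** There is an absolute constant $C_0\ge1$ with the following property. Suppose that every direction is $r$-covered, and that either

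(a) $B\ge C_0nr$, or

(b) every direction is $r$-covered by a heavy index.

Then $V$ has a completion with $\sigma(W)\lesssim r^2$.

**Proof.** Put $\chi=1$ in case (a), and $\chi=0$ otherwise. Let $\rho=16r$ and $\bar\alpha=\chi\sum_{i\text{ light}}\alpha_i^+$. We take $C_0$ large. In both cases the directions $(1,\pm1)$ are $r$-covered by heavy indices, so both heavy sets are nonempty.

*The weights.* For heavy $i$, let $\lambda_i(t)=\epsilon_i\mu_i\zeta_i(1,t)$, and let $g(t)=1+B|t|$. We claim that for all real $t$,

$$\|\lambda(t)^+\|_1+\bar\alpha\ge\frac{g(t)}{2r},\qquad\|\lambda(t)\|_1\le3g(t).\tag{10}$$

For $|t|\le1$ we have $Q_i(1,t)=\xi_i(1,t)\lambda_i(t)$. By (6) and (8), the second inequality holds, and so does the first if a heavy index $r$-covers $(1,t)$. Otherwise we are in case (a), and some light $i$ satisfies

$$g(t)/r\le\alpha_i+101|t|\le\bar\alpha+g(t)/(2r).$$

For $|t|>1$, the second inequality follows from (8). The heavy index covering $(1,\operatorname{sign}t)$ satisfies $\lambda_i(t)\ge0.9|t|\lambda_i(\operatorname{sign}t)$, which gives the first.

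By (10), the convex function $\rho\|\lambda^+\|_1-\|\lambda^-\|_1+\rho\bar\alpha$ is at least $\frac\rho2\|\lambda^+\|_1+g$. Let $A$ be its minimum, attained at $t_*$. A zero subgradient at $t_*$ gives weights $d_i\in[1,\rho]$ such that $d^T\lambda(t)=A-\rho\bar\alpha$ for all $t$. Here $d_i=\rho$ if $\lambda_i(t_*)>0$, and $d_i=1$ if $\lambda_i(t_*)<0$. It follows that

$$A\ge1+B|t_*|,\qquad\sum d_i|\lambda_i(t_*)|\le3A,\qquad|A-\rho\bar\alpha|=|d^T\lambda(0)|\le3\rho.$$

Exchanging the roles of $c_1$ and $c_2$ gives weights $d_i'$ in the same way. Define $T_\epsilon,T_\epsilon',Z_\epsilon,X_\epsilon,E_\epsilon$ by the formulas of Lemma 3, with sums over $\mathcal H_\epsilon$. On $V$,

$$T_+Z_+(c)-T_-Z_-(c)=(A-\rho\bar\alpha)c_1.\tag{11}$$

Taking $c=(0,1)$ shows that $0.9\le T_+/T_-\le1.1$. The same holds for $T_+'/T_-'$. In case (a), all four numbers are therefore at least $B/4$. Since $Z_+(c)=Z_+(1,t_*)c_1+Z_+(0,1)(c_2-t_*c_1)$, we obtain in case (a)

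$$B|c_2|\le5T_+|Z_+(c)|+16A|c_1|.\tag{12}$$

*The subspace.* For an arbitrary $(u,v)\in R^{2n}$ and heavy $i$, put $\xi_i=u_i/\sqrt{\mu_i}$ and $\zeta_i=\epsilon_iv_i/\sqrt{\mu_i}$, and form the averages $X_\pm,Z_\pm$. By (8), there is a unique $c\in R^2$ with $X_+(c)=X_+$ and $Z_+(c)=Z_+$. It depends linearly on $(u,v)$. For light $i$, write $u_i(c)+v_i(c)=\omega_ic_1+\omega_i'c_2$. Define $W$ by the following conditions, in which the sums run over light indices:

$$\begin{gathered}\xi_i-\epsilon\zeta_i\text{ is constant on }\mathcal H_\epsilon\quad(\epsilon=\pm),\\ u_i-u_i(c)=v_i-v_i(c)=:\eta_i\quad(i\text{ light}),\\ T_-(Z_--Z_-(c))=\chi\rho\sum_{\alpha_i>0}\omega_i\eta_i,\qquad T_-'(X_--X_-(c))=\chi\rho\sum_{\gamma_i>0}\omega_i'\eta_i.\end{gathered}\tag{13}$$

These are $n$ linear equations, and they hold on $V$. So $W\supseteq V$ and $\dim W\ge n$.

Fix $z\in W$, and put $P=P(z)$ and $R_0=\|c\|+\sqrt P$. For light $i$,

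$$4u_iv_i=(u_i+v_i)^2-(u_i(c)-v_i(c))^2.$$

Hence $(u_iv_i)^-\le C\|c\|^2$ and $|\eta_i|\le CR_0$. As $C_0$ is large, (13) shows that $X_-$ and $Z_-$ differ from $X_-(c)$ and $Z_-(c)$ by at most $R_0/100$.

Lemma 3 applies to $\mathcal H_+$, and to $\mathcal H_-$ with $-\zeta_i$ in place of $\zeta_i$. It therefore suffices to prove

$$\|c\|^2+E_++E_-\lesssim\rho P.\tag{14}$$

Indeed, Lemma 3(i) then gives $N(z)\lesssim\rho^2P$. Moreover, if $P=0$, then $c$, $\eta$ and the four averages vanish, so $z=0$ by Lemma 3(iii).

*Proof of (14) when $\|c\|^2\le P$.* The four averages are at most $C\sqrt P$ in absolute value. By (11), its counterpart for $X_\pm$, and (13), both $|T_+Z_+-T_-Z_-|$ and $|T_+'X_+-T_-'X_-|$ are at most $D:=Cn\rho\sqrt P$.

If $\min\{T_\epsilon|Z_\epsilon|,T_\epsilon'|X_\epsilon|\}\le2D$ for both $\epsilon$, then (14) follows. Otherwise $Z_+$ and $Z_-$ have the same sign and a bounded ratio, and so do $X_+$ and $X_-$. Then $E_+$ and $E_-$ have a bounded ratio, and one of $X_+Z_+$ and $-X_-Z_-$ is positive. Lemma 3(ii) gives (14).

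*Proof of (14) when $\|c\|^2>P$.* By symmetry, assume $c_1=\|c\|$. Then $0.95c_1\le X_\pm\le1.05c_1$ and $|Z_\pm|\le1.05c_1$. With $F_\epsilon=c_1T_\epsilon|Z_\epsilon|$ and $F'=c_1^2T_+'$, we get

$$\tfrac12\min\{F_\epsilon,F'\}\le E_\epsilon\le3\min\{F_\epsilon,F'\}.$$

If $F'\le16\rho P$, we are done, since $T_+'\ge1$. Otherwise Lemma 3(ii) shows that $F_\epsilon\le16\rho P$ whenever $\epsilon Z_\epsilon>0$. Consequently,

$$c_1(T_+Z_+-T_-Z_-)\le64\rho P-F_+-F_-.$$

For light $i$, completing the square in $\eta_i$ gives

$$u_iv_i=Q_i(c)+(\omega_ic_1+\omega_i'c_2)\eta_i+\eta_i^2\ge\alpha_ic_1^2+c_1\omega_i\eta_i-Cc_1|c_2|.$$

Summing over the light indices with $\alpha_i>0$ and using (11) and (13), we obtain

$$c_1(T_+Z_+-T_-Z_-)\ge Ac_1^2-\rho P-\chi Cn\rho\,c_1|c_2|.$$

By (12) and the size of $C_0$, we have $\chi Cn\rho\,c_1|c_2|\le\frac12(F_++Ac_1^2)$. Thus $F_++F_-+Ac_1^2\le130\rho P$. Since $A\ge1$, this gives (14). □

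### 4.2. The Polygon Construction

In this subsection we assume:

(∗) $B\le r$, every direction is $r$-covered, and some direction $c^0$ is not $r$-covered by a heavy index.

By symmetry, let $c^0\in\Sigma_2$. We first cut the circle into arcs, called *edges*, at points called *junctions*.

**Lemma 5.** Under (∗), the circle can be cut into $m\ge2$ edges, assigned to distinct indices called their *owners*, as follows. If $i$ owns an edge, then $Q_i\gtrsim1/r$ on that edge. If $i$ is heavy, both ends of the edge satisfy $t\le4/|\beta_i|$. Finally, let $\Lambda=\min|u_i|\cdot\min|v_i|$, where the minima are over the two ends. Then one of the following holds:

(i) $\Lambda\gtrsim B/r^2$.

(ii) The ends lie in different halves and satisfy $t\le1/2$. They can be named $p,q$ so that $\Lambda=|u_i(p)v_i(q)|\gtrsim(G(p)+G(q))/r^2$.

**Proof.** Let $\tau=1/(1000r)$. Call $c$ *deep* for $i$ if $Q_i(c)>0$ and the zeros of $Q_i$ are at distance at least $\tau G(c)$ from $c$. Since $\tau B<1$, the deep directions form a closed arc, possibly empty.

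For light $i$, let $J_i$ consist of the deep directions with $Q_i\ge\tau$. This is again an arc, because $\sqrt{u_iv_i}$ is concave on the cone where both factors are positive.

For heavy $i$, let $J_i$ consist of the directions in $\Sigma_1$ that $i$ $r$-covers, together with the deep directions in $\Sigma_2$. On each half, $Q_i$ has slope at least 98 in absolute value. So $Q_i$ and $Q_i-G/r$ are monotone there, in the same sense. Hence $J_i$ is an arc through $(1,\epsilon_i)$, we have $Q_i\ge\tau G$ on it, and its ends satisfy $t\le4/|\beta_i|$.

We show that these arcs cover the circle. Suppose that a light index $i$ $r$-covers a direction $c'$ within distance $\tau G(c)$ of $c$. Then $Q_i(c')\ge500\tau G(c)$, and the Lipschitz bound gives $c\in J_i$. With the definition of the heavy arcs, this covers $\Sigma_1$.

Now let $c\in\Sigma_2$ have no such $c'$. Then $\operatorname{dist}(c,c^0)>\tau G(c)$. Move from $c$ toward $c^0$ within $\Sigma_2$ through a distance $\tau G(c)$. The resulting direction is $r$-covered by a heavy index $i$. Since $i$ does not $r$-cover $c^0$, the form $Q_i$ increases from there toward $c$. Thus $c$ is deep for $i$.

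Choose a minimal subcover. In cyclic order, its arcs $[a_j,b_j]$ satisfy $a_j\le b_{j-1}<a_{j+1}$. As the $j$th junction take $a_j$ or $b_{j-1}$, whichever is an end of the arc with the larger $|\beta_i|$. Each edge then lies in the arc of its owner. Each end of an edge with heavy owner $i$ is an end of some $J_k$ with $|\beta_k|\ge|\beta_i|$. This proves the first two assertions.

It remains to estimate $\Lambda$. If both minima occur at the same end, then $\Lambda\ge\tau$, and (i) holds. Otherwise $\Lambda=|u_i(p)v_i(q)|=Q_i(p)|v_i(q)/v_i(p)|$. If $q$ is deep, this gives

$$\Lambda\gtrsim Q_i(p)\min\left\{1,\frac{\tau G(q)}{\operatorname{dist}(p,q)}\right\}.\tag{15}$$

The symmetric bound holds if $p$ is deep.

Let $i$ be light. Both ends are deep, so we may assume $t(q)\ge t(p)$. If the ends are located as in (ii), then (15) gives the bound in (ii). Otherwise $\operatorname{dist}(p,q)\le4t(q)$, and (15) gives (i).

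Let $i$ be heavy. If the ends lie in different halves, the one in $\Sigma_2$ is deep. Then (15) gives $\Lambda\gtrsim\tau^2G(p)G(q)$, which implies (ii). If they lie in the same half, then by (8) one of $|u_i|,|v_i|$ changes by a bounded factor between them. So $\Lambda\gtrsim\tau$, and (i) holds. □

We call the edges of type (ii) *critical*. The next proof adapts the maximum principle by which diagonally dominant matrices with positive diagonal are shown to be P-matrices.

**Lemma 6.** Under (∗), $V$ has a completion with $\sigma(W)\lesssim r^2$.

**Proof.** *The potentials.* List the junctions on the square counterclockwise as $p_j$, $j\in\mathbb Z$, with $p_{j+m}=-p_j$. For $1\le j\le m$, let index $j$ own the edge from $p_j$ to $p_{j+1}$, with $u_j,v_j>0$ on it. Put

$$\Delta=\max_{k,l}|\det(p_k,p_l)|,\qquad y_k(c)=\det(p_k,c)/\Delta.$$

We have $|\det(p_k,p_l)|\le|\det(p_j,p_k)|+|\det(p_j,p_l)|$. So for each $j$ there is an $l$ with $|y_j(p_l)|=|y_l(p_j)|\ge1/2$.

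Now let $y\in R^m$ be arbitrary, extended by $y_{k+m}=-y_k$. Define

$$Y_j=\tfrac12(y_{j-m+1}+\dots+y_j),\qquad H=\max_jY_j.$$

Then $Y_{j+m}=-Y_j$, $Y_j-Y_{j-1}=y_j$ and $|y_j|\le2H$. Call $j$ a *peak* if $Y_j=H$. At a peak, $y_j\ge0\ge y_{j+1}$. If $y=y(c)$ with $c$ on edge $j$, then $Y_j=\frac12\sum_{k=1}^m|y_k|$, so $j$ is a peak. At the ends of that edge, $1/2\le Y_j\le m/2$.

A *lift* of a linear form $f$ on $R^2$ is a linear form $\hat f$ on $R^m$ with $\hat f(y(c))=f(c)$. For $k\in\{j,j+1\}$, there is a unique lift

$$\hat f=\frac{f(p_k)}{Y_j(p_k)}Y_j+\theta y_k.$$

We call it a *basic lift at $p_k$*. Evaluation at a junction with $|y_k|\ge1/2$ shows that $|\theta|\lesssim\|f\|$. Therefore

$$|\hat f|\lesssim|f(p_k)|H+\|f\||y_k|\lesssim\|f\|H.\tag{16}$$

If $f>0$ on edge $j$, its *edge lift* is the basic lift at the end where $f/Y_j$ is smaller. Then $\theta y_k$ is a nonnegative multiple of $y_j$ or of $-y_{j+1}$. Hence

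$$\hat f\gtrsim\min\{f(p_j),f(p_{j+1})\}H\quad\text{if }j\text{ is a peak}.\tag{17}$$

*Corrections on critical edges.* Suppose that a critical edge exists. Then $\Delta\ge1/2$, and each half contains a junction. For this paragraph, count the corners of the square in $\Sigma_1$ only. Let $G_a$ be the least value of $G$ at a junction in $\Sigma_a$. Put

$$\nu_k=\frac{BG_a}{G(p_k)}\quad(p_k\in\Sigma_a),\qquad\Omega=(G_1+G_2)H+\sum_{k=1}^m\nu_k|y_k|.$$

Note that $\frac12\min\{B,1/t(p_k)\}\le\nu_k\le B$.

Let $j$ be critical, with ends $p,q$ as in Lemma 5(ii). Define

$$U_p=\sum_k\nu_k(2Y_j-Y_k-Y_{k-1}),$$

where the sum is over the junctions on the same side of the square as $p$. Define $U_q$ likewise. If $j$ is a peak, then

$$U_p,U_q\ge0,\qquad U_p+U_q\ge\sum_{k=1}^m\nu_k|y_k|.\tag{18}$$

The $k$th bracket in $U_p$ involves only those $y_l$ with $p_l$ between $p$ and $p_k$, ends included, and its coefficients are at most 2 in absolute value. It follows that

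$$U_p(p)\lesssim\sum_k\nu_k\big(t(p_k)+t(p)\big)\lesssim G(p),\qquad|U_p|\lesssim BH.$$

Put $\theta_p=\varepsilon/(r^2v_j(q))$. By Lemma 5, $r^2u_j(p)v_j(q)\gtrsim G(p)$ and $r^2Q_j(q)\gtrsim B$. So we can choose $\varepsilon\le1$ with $\varepsilon\gtrsim1$ such that $\theta_pU_p\le u_j/2$ at both ends. Also $\theta_p\lesssim\|u_j\|/B$.

Define $\hat u_j$ as $\theta_pU_p$ plus the edge lift of the form $u_j(c)-\theta_pU_p(y(c))$. Define $\hat v_j$ symmetrically, using $U_q$ and $\theta_q=\varepsilon/(r^2u_j(p))$.

*The subspace.* For the other owners, use the edge lifts of $u_j$ and $v_j$. For indices that own no edge, use basic lifts. These are arbitrary, with one exception when a critical edge exists. In that case, a factor of a heavy index that vanishes in $\Sigma_a$ is lifted at a junction of $\Sigma_a$ where $G=G_a$. Let

$$W=\{(\hat u(y)+\eta,\ \hat v(y)+\eta):\ y\in R^m,\ \eta\in R^n,\ \eta_1=\dots=\eta_m=0\}.$$

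This subspace contains $V$. For $z\in W$,

$$N(z)\le\sum_{i\le m}|\hat u_i\hat v_i|+\tfrac14\sum_{i>m}(\hat u_i-\hat v_i)^2.\tag{19}$$

*The negative part.* Every chosen lift satisfies $|\hat f|\lesssim\|f\|H$. So $N(z)\lesssim BH^2$.

When a critical edge exists, we claim that also $N(z)\lesssim H\Omega$. A light index contributes $\lesssim H^2\le H\Omega$ to (19).

Let $i$ be heavy and own no edge. Each of its factors $f$ is lifted at a junction $p_k$ with $\nu_k=B$ and $|f(p_k)|\lesssim\sqrt{\mu_i}\,(t(p_k)+1/\mu_i)$. By (16),

$$|\hat f|\lesssim\frac{G_aH+B|y_k|}{\sqrt{\mu_i}}\le\frac{\Omega}{\sqrt{\mu_i}}.$$

Since also $|\hat f|\lesssim\sqrt{\mu_i}H$, we get $\hat f^2\lesssim H\Omega$.

Let $i$ be a heavy owner. Both ends of its edge have $\nu_k\gtrsim\mu_i$, and one of its factors $f$ satisfies $f(p_i)\lesssim1/\sqrt{\mu_i}$. By (16), the edge lift occurring in $\hat f$ is $\lesssim\Omega/\sqrt{\mu_i}$ in absolute value.

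A correction term obeys the same bound. Indeed, its coefficient is $\lesssim\sqrt{\mu_i}/B$. Moreover, if $p_l$ lies between an end of the edge and $p_k$, then $\nu_l\gtrsim\min\{\mu_i,\nu_k\}\gtrsim\mu_i\nu_k/B$. The lift of the other factor is $\lesssim\sqrt{\mu_i}H$ in absolute value. This proves the claim.

*The positive part.* Replacing $z$ by $-z$ if necessary, choose a peak $j$ with $1\le j\le m$. If $j$ is not critical, then (17) gives

$$P(z)\gtrsim\Lambda H^2\gtrsim BH^2/r^2.$$

If $j$ is critical, then (17), (18) and Lemma 5(ii) give

$$P(z)\ge\hat u_j\hat v_j\gtrsim\Lambda H^2+(U_p+U_q)H/r^2\gtrsim H\Omega/r^2.$$

In both cases $N(z)\lesssim r^2P(z)$. Moreover, $P(z)>0$ if $y\ne0$, and $P(z)=\|\eta\|_2^2$ if $y=0$. Thus $W$ is strict and has dimension $n$. □

### 4.3. The Interpolation Bounds

**Theorem 1.** There is an absolute constant $k_1$ with the following property. Let $n\ge2$, and let $V\subseteq R^{2n}$ be admissible, with $\dim V\le2$ and $\sigma=\sigma(V)<\infty$. Then $V$ is interpolated by a matrix $M$ with

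$$\sigma(M)\le n^{k_1}\sigma^2.$$

If $V$ is a strict plane, $M$ can be chosen to be a P-matrix.

**Proof.** By Lemma 1, we may assume that $V$ is a strict plane. Let $r_0=8n\sigma$. If $B\ge C_0nr_0$, apply Lemma 4(a). Otherwise put $r=\max\{r_0,B\}\lesssim\sigma$. Every direction is $r$-covered, and either Lemma 4(b) or Lemma 6 applies. □

To remove the dependence on $n$, we merge coordinates whose products are nearly proportional.

**Theorem 2.** There is an absolute constant $k_2$ such that, under the hypotheses of Theorem 1, $V$ is interpolated by a matrix with $\sigma(M)\le(2\sigma)^{k_2}$.

**Proof.** Again let $V$ be a strict plane. Put $h=1/(400\sigma)$ and $w_i=|\alpha_i|+|\beta_i|/B+|\gamma_i|$, so that $\sum w_i\le3$. Partition the indices with $w_i>0$ into $O(h^{-4})$ classes such that, in each class:

- the vectors $(\alpha_i,\beta_i/B,\gamma_i)/w_i$ are within $\ell_1$-distance $h$ of one another;
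- the $\beta_i$ are all nonnegative or all negative;
- each $Q_i$ has a zero in a common arc of length $h$.

For a class $K$, let $Q_K$ and $w_K$ be the sums of $Q_i$ and $w_i$ over $K$. Put

$$\tilde Q_K=Q_K-3hw_K(c_1^2+c_2^2).$$

This form is not positive definite. Indeed, if $Q_K$ is positive definite, then $\sum_K|\beta_i|\le w_K$, and hence $Q_K\le3hw_K$ on the common arc.

Call $K$ *active* if $\tilde Q_K$ is not negative definite either. Then $\tilde Q_K=\tilde u_K(c)\tilde v_K(c)$ for two real linear forms. An inactive class has $\sum_K|\beta_i|\le2w_K$. So the indices outside the active classes are light, and by (7) they satisfy

$$\sum_i(u_i(c)-v_i(c))^2\le C(c_1^2+c_2^2).\tag{20}$$

Form a plane $\tilde V$ with one coordinate pair $(\tilde u_K(c),\tilde v_K(c))$ for each active class, and two extra pairs $(c_1,-c_1)$ and $(c_2,-c_2)$. The first property of the classes gives $\sum_KQ_i^+\le Q_K^++hw_KG$. Hence, by (6), on $\tilde V$ we have

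$$P\ge\frac G{8\sigma}-21hG\ge\frac G{16\sigma},\qquad N\le5G.$$

So $\tilde V$ is strict, has $O(\sigma^4)$ coordinate pairs, and satisfies $\sigma(\tilde V)\le80\sigma$. Theorem 1 gives a completion $\tilde W$ with $\tilde\sigma:=\sigma(\tilde W)\le(2\sigma)^{O(1)}$.

For active $K$, let $u_K,v_K$ denote the subvectors of $u,v$. The quadratic form $u_K^Tv_K-\tilde u_K\tilde v_K$ has signature $(|K|+1,|K|+1)$. It is positive definite on the plane parametrized by $c$. Extend this plane to a subspace $L_K$ of dimension $|K|+1$ on which the form is still positive definite.

Consider the pairs $(z,\tilde z)\in R^{2n}\times\tilde W$ that satisfy three conditions:

- the extra coordinate pairs of $\tilde z$ have the form $(c_1,-c_1)$ and $(c_2,-c_2)$, which defines $c$;
- $(u_K,v_K,\tilde u_K,\tilde v_K)\in L_K$ for each active $K$;
- $u_i-v_i=u_i(c)-v_i(c)$ for every other index $i$.

Counting equations shows that these pairs form a space of dimension at least $n$. Its projection $W$ on $z$ contains $V$. For each such pair, $P(\tilde z)\le P(z)$, and (20) gives

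$$P(z)-N(z)=u^Tv\ge-CN(\tilde z)\ge-C\tilde\sigma P(z).$$

If $P(z)=0$, then $\tilde z=0$, and the last two conditions force $z=0$. So the projection is injective, and $W$ is a completion with $\sigma(W)\le1+C\tilde\sigma$. □

**Corollary 1.** Let $x,s>0$, let two directions satisfy (3), and let $V$ be their span. Some sufficient LCP generates these directions, and hence the ellipse (4), at $(x,s)$ if and only if $V$ is admissible and has finite handicap $\kappa$. In that case the infimum $\kappa^*$ of the handicaps of such problems satisfies

$$1+4\kappa\le1+4\kappa^*\le\min\{n^{k_1}(1+4\kappa)^2,\ (2+8\kappa)^{k_2}\}.$$

**Proof.** Necessity and the lower bound follow from (2). For the converse, take $M$ from Theorem 1 or Theorem 2 and put $q=s-Mx$. □

## 5. Examples

### 5.1. An Ellipse with Quadratic Loss

Take $n=4$, $x=s=b=e$ and a small $\delta>0$. The following directions satisfy (3):

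$$\dot x=(2,2,2,\tfrac12),\qquad\ddot x=(6-2\delta,\ 4-2\delta,\ -2\delta,\ -2+\delta),$$

$$\dot s=(-1,-1,-1,\tfrac12),\qquad\ddot s=(-2+2\delta,\ 2\delta,\ 4+2\delta,\ \tfrac32-\delta).$$

Let $V_\delta$ be their span. Table 1 lists the coordinates of $z(t)=(t-4)(\dot x,\dot s)+(\ddot x,\ddot s)$.

**Table 1**

| $i$ | $u_i$ | $v_i$ | $u_iv_i>0$ when |
|---|---|---|---|
| 1 | $2(t-1-\delta)$ | $2+2\delta-t$ | $1+\delta<t<2+2\delta$ |
| 2 | $2(t-2-\delta)$ | $4+2\delta-t$ | $2+\delta<t<4+2\delta$ |
| 3 | $2(t-4-\delta)$ | $8+2\delta-t$ | $4+\delta<t<8+2\delta$ |
| 4 | $(t-8+2\delta)/2$ | $(t-1-2\delta)/2$ | $t\notin[1+2\delta,\,8-2\delta]$ |

**Theorem 3.** For small $\delta$, the plane $V_\delta$ is strict and $\sigma(V_\delta)=\Theta(1/\delta)$. Every matrix that interpolates it has $\sigma(M)\ge1/(C\delta^2)$. Consequently, the exponent 2 in Theorem 1 is best possible for every $n\ge4$.

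**Proof.** The four ranges in Table 1 cover the projective line, with overlaps of length at least $\delta$. So $P(z)\ge\delta\|z\|_2^2/C$ on $V_\delta$. At $t=2+\delta$ we have $P=O(\delta)$ and $N\ge1$. This proves the first assertion.

Let $M$ interpolate $V_\delta$, with $\sigma(M)<\infty$. Define

$$M_0u=(-u_2/2,\ -u_3/2,\ -2u_4,\ u_1/4).$$

For every $t$, the vector $z(t)$ satisfies $v-M_0u=\delta(1,1,4,-\frac12)$. We claim that $\|M-M_0\|_2=O(\delta)$.

Read indices modulo 4, and let $(t_1,t_2,t_3,t_4)=(2,4,8,1)$. When $\delta=0$, the vector $z(t_j)$ has $v_j=u_{j+1}=0$. Its other six entries are nonzero, and its two remaining products are negative.

Suppose that a unit vector $z$ in the graph of $M$ has $|(v-M_0u)_j|\ge K\delta$. For any choice of signs, we can choose $t$ and $\theta$ so that $z(t)+\theta z$ has $(v_j,u_{j+1})=(\pm\delta,\pm\delta)$. The required value of $(v-M_0u)_j$ determines $\theta=O(1/K)$, and then $t=t_j+O(\delta+1/K)$.

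If $K$ is a large constant and $\delta$ is small, the other six entries keep their signs. A suitable choice of signs then makes all four products negative, contradicting $\sigma(M)<\infty$. Thus $\|(M-M_0)u\|_2\le C\delta\|(u,Mu)\|_2$ for all $u$, which proves the claim.

Now take $u=(1,1,K'\delta,0)$ and $v=Mu$, with $K'$ a large constant. Then

$$u_1v_1=-\tfrac12+O(\delta),\qquad u_2v_2\le0,\qquad u_3v_3=O(\delta^2),\qquad u_4v_4=0.$$

Hence $\sigma(M)\ge1/(C\delta^2)$. For $n>4$, append zero coordinates to $V_\delta$ and apply this bound to the leading principal submatrix. □

### 5.2. Six Directions with Arbitrarily Small Handicap

The next example is related in spirit to the strong maps of oriented matroids that cannot be factored, due to Richter-Gebert [12] and Wu [15]. Here the obstruction is created by an arbitrarily small perturbation of a monotone subspace.

**Theorem 4.** For every $\kappa>0$, there is an admissible six-dimensional subspace of $R^7\times R^7$, of handicap at most $\kappa$, that is interpolated by no sufficient matrix.

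**Proof.** For small $\varepsilon\ge0$, consider the following points of $R^2$, numbered 1 to 7:

$$(0,0),\ (3,1),\ (3,-1),\ (6,2),\ (6,-2),\ (4,0),\ \big(4+\varepsilon,(4+\varepsilon)/3\big).$$

Their maximal collinear sets of size at least three are $\{1,2,4,7\}$, $\{1,3,5\}$, $\{2,5,6\}$ and $\{3,4,6\}$. Let $L\subset R^7$ be the four-dimensional space of their affine dependencies. Let $K$ be spanned by $e$ and $w=(\varepsilon,3,3,6,6,4,4)$, and put $V=L\times K$. For $\varepsilon=0$, the spaces $L$ and $K$ are orthogonal.

*The handicap tends to zero.* The elementary vectors of $L$ and $K$, that is, the nonzero vectors of minimal support, have supports independent of $\varepsilon$. After normalization they are finitely many and continuous in $\varepsilon$. So there is $\omega=\omega(\varepsilon)\to0$ such that $|u^Tv|\le\omega\|uv\|_1$ for all elementary $u\in L$ and $v\in K$.

Every vector of a subspace is a sum of elementary vectors whose nonzero entries agree with it in sign [13]. Since $\|uv\|_1$ is additive over such decompositions, the inequality extends to all of $V$. Thus $\sigma(V)\le(1+\omega)/(1-\omega)$.

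*Maximality.* Let $\varepsilon>0$, and let $W\supseteq V$ have finite handicap. Suppose that $\ell\in L$ has support $I$ and that the restriction of $K$ to $I$ is a hyperplane of $R^I$. Then $v_I$ lies in that hyperplane for every $(u,v)\in W$. Otherwise $W$ would contain a vector with $v_I=-\ell_I$. For small $t>0$, the vector $(\ell+tu,tv)$ would then have $N$ of order $t$ and $P=O(t^2)$. The same argument applies with $L$ and $K$ exchanged.

Let $(u,v)\in W$. Applying the observation to the collinear triples shows that $v_i$ is an affine function of $w_i$ on each of the four collinear sets. After subtracting an element of $K$, we may assume $v_1=v_2=v_4=v_7=0$. The other three sets then give, for some $\theta$,

$$v_3=\theta(3-\varepsilon),\qquad v_5=\theta(6-\varepsilon),\qquad v_6=v_5/3=2v_3/3.$$

Hence $\theta\varepsilon=0$, and $v\in K$.

Next apply the observation to $w-3e$, $w-6e$ and $w-4e$. These vectors vanish exactly on $\{2,3\}$, $\{4,5\}$ and $\{6,7\}$, respectively. The restriction of $L$ to the complement of such a pair is a hyperplane. Its normal is given by the affine function that vanishes on the line through the pair. The first two lines are distinct and vertical, and the third is not vertical. So the three functions span all affine functions, and $u\in L$.

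Thus $W=V$, which has dimension $6<7$. Finally, exchange $u_i$ and $v_i$ for $i=2,4$. This preserves handicaps and maximality. It also makes $V$ admissible, because no nonzero vector of $K$ vanishes on $\{2,4\}$ and no nonzero vector of $L$ is supported there. □

## 6. Conclusions

The directions of an arc-search step come from a sufficient LCP exactly when their span is admissible and has finite handicap. For each fixed $n\ge4$, the least possible $\sigma(M)$ is of order $\sigma(V)^2$ in the worst case. A polynomial bound also holds uniformly in $n$. With six directions, no positive bound on the handicap guarantees that a sufficient interpolating matrix exists.

We have not optimized $k_1$ or $k_2$. We do not know whether the exponent 2 holds with a constant independent of $n$, or whether fewer than six directions suffice in Theorem 4.

## References

[1] Ai, W. and Zhang, S. (2005), An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM J. Optim.*, 16(2), 400-417.

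[2] Cottle, R.W., Pang, J.-S. and Stone, R.E. (1992), The Linear Complementarity Problem, Academic Press, Boston.

[3] E.-Nagy, M. and Végh, L.A. (2026), Handicap reduction for linear complementarity problems, arXiv:2605.10701.

[4] Illés, T., Nagy, M. and Terlaky, T. (2010), A polynomial path-following interior point algorithm for general linear complementarity problems, *J. Global Optim.*, 47, 329-342.

[5] Johnson, C.R. and Smith, R.L. (2001), Linear interpolation problems for matrix classes and a transformational characterization of M-matrices, *Linear Algebra Appl.*, 330, 43-48.

[6] Kheirfam, B. and Chitsaz, M. (2015), A corrector-predictor arc-search interior point algorithm for $P_*(\kappa)$-LCP acting in a wide neighborhood of the central path, *Iranian J. Oper. Res.*, 6(2), 1-18.

[7] Kojima, M., Megiddo, N., Noma, T. and Yoshise, A. (1991), A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Comput. Sci. 538, Springer, Berlin.

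[8] Ma, H., Végh, L.A. and Vladu, A. (2026), Newton steps are faster for linear complementarity problems, arXiv:2611.07815.

[9] Minty, G.J. (1962), Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, 29, 341-346.

[10] Phillips, R.S. (1959), Dissipative operators and hyperbolic systems of partial differential equations, *Trans. Amer. Math. Soc.*, 90, 193-254.

[11] Pinkus, A. (2004), Interpolation by matrices, *Electron. J. Linear Algebra*, 11, 281-291.

[12] Richter-Gebert, J. (1993), Oriented matroids with few mutations, *Discrete Comput. Geom.*, 10, 251-269.

[13] Rockafellar, R.T. (1969), The elementary vectors of a subspace of $R^N$, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, 104-127.

[14] Väliaho, H. (1996), $P_*$-matrices are just sufficient, *Linear Algebra Appl.*, 239, 103-108.

[15] Wu, P. (2018), A counterexample to Las Vergnas' strong map conjecture on realizable oriented matroids, arXiv:1803.06825.

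[16] Yang, Y. (2011), A polynomial arc-search interior-point algorithm for convex quadratic programming, *Eur. J. Oper. Res.*, 215, 25-38.

[17] Yang, Y. (2013), A polynomial arc-search interior-point algorithm for linear programming, *J. Optim. Theory Appl.*, 158, 859-873.
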